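# A sharp logarithmic error bound for distributed discrete-time event-triggered economic dispatch

Claude

*Autonomous unpublished manuscript*

**Keywords:** Economic dispatch problem; Event-triggered communication; Distributed discrete-time algorithm; Scalability; Divisible sandpile

## Abstract

An event trigger allows the broadcast incremental cost of a generator to differ from the true one by a threshold $\delta$. This paper determines how much a network can amplify that difference. The Laplacian dispatch algorithm is considered under the usual step-size condition, on a fixed connected undirected graph with unit weights, for $n$ smooth strongly convex costs with condition number $\kappa$. It is proved that the incremental cost of every generator ends up within $O(\delta\log(n\kappa))$ of the optimal one, and never leaves the initial range by more than that amount. The standard Lyapunov analysis gives a polynomial in place of the logarithm. For small step sizes, the ordinary threshold trigger attains the logarithm, separately in $n$ and in $\kappa$. For suitably chosen decaying thresholds, exponential convergence and a bound on the number of events of each generator follow. The total event bound is tight up to a logarithm for identical quadratic costs and small steps on bounded-degree graphs with small spectral gap.

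## 1. Introduction

The economic dispatch problem (EDP) asks how a given load should be shared among generators at the least total cost. In large grids it is natural to solve it by letting neighbors compare incremental costs and exchange power [3,14], which keeps supply equal to demand at every iteration. Event-triggered versions let a generator stay silent while its last broadcast is accurate to within a threshold. Such schemes were designed for EDP in [9,16], and more recently for resource allocation over directed or switching networks in [10,15]; see also the survey [11]. Jin, Qiu and Weng [7] wrote the dispatch as the initial dispatch minus the Laplacian of an auxiliary variable, and proved exponential convergence in discrete time with decaying thresholds. The saving in communication was shown by simulation on six generators.

Whether such schemes scale depends on how much accuracy a threshold $\delta$ costs in a large network. The stale values enter a feedback loop, so their errors may accumulate along paths and over time. For average consensus, which is EDP with identical quadratic costs, the error radius $\delta\sqrt n\,\lambda_{\max}/\lambda_2$ was obtained in [12], and a similar radius for hysteretic quantizers in [2]. It is of order $n^{5/2}\delta$ on a ring. The constants in [7] are also polynomial in the network and cost parameters. In [5], a bound logarithmic in the inverse spectral gap was proved for the root-mean-square error of linear quantized consensus. Passing from it to a single node costs a factor $\sqrt n$. For quadratic costs, polylogarithmic bounds at single nodes can be extracted from the interpolation theory of symmetric Markov semigroups [13]. These last two approaches rely on linearity. To the best of our knowledge, no subpolynomial bound has been published for general strongly convex costs.

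Starting from the parametrization in [7], this paper finds the worst-case order of the amplification on fixed connected undirected graphs. There are three contributions. (1) For smooth strongly convex costs, the steady-state error of every generator is at most $34\delta\log_2(2\kappa\sqrt{nd/\lambda_2})$, where $d$ is the largest weighted degree. (2) With suitably decaying thresholds, convergence is exponential, and the event frequency of each generator is bounded by its own degree and curvature, times the step size and this logarithm. (3) For small step sizes, actual triggered runs show that the logarithm in (1) is necessary, and that the event count in (2) is nearly tight on poorly connected graphs of bounded degree.

The proof uses a stack of Lyapunov functions, one for each price level. Each is the energy of a discrete obstacle problem, known as partial balayage [6] or the divisible sandpile [8]. Measuring nonlinear diffusion in the inverse-Laplacian norm goes back to Brézis [1], and iteration over levels to De Giorgi [4]. We also recall obstacle problems being used in place of the Calderón–Zygmund decomposition in dimension-free harmonic analysis. No result of these works is needed below.

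Section **2** fixes the setting. Section **3** contains the algorithm, the upper bounds and the lower bounds. Examples and a comparison with [7] are worked out in Section **4**, and Section **5** closes the paper.

**Notation:** $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the Euclidean, sum and maximum norms; $a^+=\max\{a,0\}$; $\mathbf 1$ is the all-ones vector. Inequalities between vectors are entrywise.

## 2. Preliminaries and problem formulation

### 2.1. Algebraic graph theory

Let $G$ be a connected undirected graph on $n\ge2$ nodes with weights $a_{ij}=a_{ji}\ge 0$. Put $d_i=\sum_j a_{ij}$ and $d=\max_i d_i$. The Laplacian acts by $(Lu)_i=\sum_j a_{ij}(u_i-u_j)$. Its smallest positive eigenvalue is $\lambda_2$ and its largest is $\lambda_{\max}$. For all $u\in\mathbf R^n$ and all $i$,

$$u^TLu\le 2\sum_j d_ju_j^2,\qquad (Lu)_i^2\le d_i\,u^TLu,\qquad \lambda_2\,u^TLu\le\|Lu\|^2,\qquad \lambda_2\le 2d_i. \tag{1}$$

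The first two inequalities follow from Cauchy–Schwarz and the third from diagonalizing $L$. The last follows from the Rayleigh quotient of the $i$th unit vector minus $\mathbf 1/n$. For unit edge weights, $d\le n$ and, as is well known, $\lambda_2\ge n^{-2}$.

### 2.2. Useful lemma

**Lemma 1.** *Let $p,c\in\mathbf R^n$ satisfy $\mathbf 1^Tp\le\mathbf 1^Tc$. Then the minimum*

$$V(p;c)=\min\{\tfrac12u^TLu:\ p-Lu\le c\} \tag{2}$$

*is attained. If $u$ is a minimizer and $q=Lu$, then $q_i^+=(p_i-c_i)^+$ for all $i$, and $\|q\|_1=2\sum_i(p_i-c_i)^+$.*

**Proof.** The range of $L$ is $\mathbf 1^\perp$, so the problem is feasible. One may restrict $u$ to $\mathbf 1^\perp$, where the objective is coercive, so a minimizer exists.

The constraints are affine. Hence there is a multiplier $\nu\ge0$ with $Lu=L\nu$ and with $\nu_i=0$ whenever $p_i-q_i<c_i$. If $\nu_i=0$, then $q_i=-\sum_ja_{ij}\nu_j\le0$. Thus $q_i>0$ forces $q_i=p_i-c_i$, while $q_i\le 0$ gives $p_i-c_i\le q_i\le0$. The last assertion follows from $\mathbf 1^Tq=0$. □

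### 2.3. Problem formulation

Generator $i$ has output $P_i$ and a private cost $C_i$. Given the demand $P_D$, the EDP is

$$\min\ \sum_{i=1}^nC_i(P_i)\qquad\text{s.t.}\quad\sum_{i=1}^nP_i=P_D. \tag{3}$$

**Assumption 1.** Each $C_i:\mathbf R\to\mathbf R$ is differentiable, and there are constants $0<\sigma\le\Theta_i$ with $\sigma(p-q)\le C_i'(p)-C_i'(q)\le\Theta_i(p-q)$ for all $p\ge q$.

**Assumption 2.** The graph is fixed, undirected and connected.

**Assumption 3.** Every broadcast reaches all neighbors in the iteration in which it is sent.

Let $\Theta=\max_i\Theta_i$ and $\kappa=\Theta/\sigma$. Write $x_i=C_i'(P_i)$ for the incremental cost, and $c_i(\mu)=(C_i')^{-1}(\mu)$ for the output at price $\mu$. The solution of (3) is $P^*=c(\lambda^*)$, where $\mathbf 1^Tc(\lambda^*)=P_D$. The error is measured at the worst generator:

$$R(k)=\max_i|x_i(k)-\lambda^*|.$$

In particular, $\|P(k)-P^*\|_\infty\le R(k)/\sigma$.

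### 2.4. Event-triggered communication mechanism

Let $\hat x_i(k)$ be the value last broadcast by generator $i$. The threshold is $\delta(k)=\delta_0\rho^k$ with $\delta_0>0$ and $0<\rho\le1$. Every generator broadcasts $x_i(0)$ at $k=0$. For $k\ge1$,

$$\hat x_i(k)=\begin{cases}x_i(k),&\text{if } |x_i(k)-\hat x_i(k-1)|>\delta(k),\\ \hat x_i(k-1),&\text{otherwise.}\end{cases} \tag{4}$$

Each broadcast is called an event. Rule (4) guarantees $\|\hat x(k)-x(k)\|_\infty\le\delta(k)$.

## 3. Algorithm design and convergence analysis

### 3.1. Distributed discrete-time event-triggered algorithm

We study the Laplacian iteration of [14], driven by the broadcast values:

$$P(k+1)=P(k)-\varepsilon L\hat x(k),\qquad x_i(k)=C_i'(P_i(k)),\qquad \mathbf 1^TP(0)=P_D. \tag{5}$$

The demand is met exactly at every iteration. The step size is required to satisfy

$$0<\varepsilon\,\Theta_id_i\le\tfrac12,\qquad i=1,\dots,n. \tag{6}$$

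Define

$$\Lambda=\kappa\sqrt{nd/\lambda_2},\qquad \Gamma=34\log_2(2\Lambda),\qquad r=1-\tfrac12\varepsilon\sigma\lambda_2. \tag{7}$$

By (1) and (6), $\Lambda\ge1$ and $\varepsilon\sigma\lambda_2\le1$. For unit weights, $\Gamma\le34\log_2(2\kappa n^2)$ on every graph.

**Remark 1.** Algorithm (5) can be written as $P(k)=P(0)-Ly(k)$ with $y(k+1)=y(k)+\varepsilon\hat x(k)$ and $y(0)=0$. This is the parametrization of [7], with one Laplacian fewer in the update of $y$. It suggests the function

$$V_\mu(P)=V(P;c(\mu)),\qquad \mu\ge\lambda^*,$$

which is the least energy of a correction to $y$ that brings every incremental cost down to $\mu$ or below. It is nonincreasing in $\mu$.

### 3.2. Convergence analysis

**Theorem 1.** *Let Assumptions 1–3 and (6) hold, and let $\delta>0$. Let (5) be driven by any sequence with $\|\hat x(k)-x(k)\|_\infty\le\delta$ for all $k$. Then, for all $k$ and $i$,*

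$$R(k)\le\Gamma\delta+\sqrt2\,\Lambda\,r^{k/2}R(0), \tag{8}$$

$$\min_jx_j(0)-\Gamma\delta\le x_i(k)\le\max_jx_j(0)+\Gamma\delta. \tag{9}$$

**Proof.** For a dispatch $P$ and a level $\mu\ge\lambda^*$, define

$$D_\mu=\sum_i(P_i-c_i(\mu))^+(x_i-\mu)^+,\qquad S_\mu=2\delta\sum_i(P_i-c_i(\mu))^++\sum_{i:\,x_i>\mu-\delta}\frac{\delta^2}{2\Theta_i}.$$

Here $D_\mu$ measures dissipation, and $S_\mu$ will bound the energy supplied by the errors. The point is that $S_\mu$ involves only generators near or above the level $\mu$, so the dissipation at a lower level can absorb it.

*Step 1: one level.* We show that $P'=P-\varepsilon L\hat x$ satisfies

$$V_\mu(P')\le rV_\mu(P)-\tfrac\varepsilon4D_\mu+\varepsilon S_\mu. \tag{10}$$

Let $u$ attain $V_\mu(P)$, and put

$$q=Lu,\qquad Q=P-q,\qquad \xi_i=C_i'(Q_i),\qquad s_i=\mu-\xi_i\ge0.$$

Split $\hat x_i-x_i=e_i'+e_i''$, where $e_i'$ is the projection of $\hat x_i-x_i$ onto $[-s_i,s_i]$. Then $|e_i''|\le t_i:=(\delta-s_i)^+$.

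The vector $z=\xi+e'$ satisfies $\mu-2s_i\le z_i\le\mu$ for all $i$. By (6) and Assumption 1,

$$(Q-\varepsilon Lz)_i\le Q_i+2\varepsilon d_is_i\le Q_i+s_i/\Theta_i\le c_i(\mu).$$

Let $w=\hat x-z$. Since $P'-L(u-\varepsilon w)=Q-\varepsilon Lz$, the vector $u-\varepsilon w$ is feasible in the problem defining $V_\mu(P')$. Using (1) and (6),

$$V_\mu(P')-V_\mu(P)\le-\varepsilon q^Tw+\frac{\varepsilon^2}2w^TLw\le\varepsilon\sum_i\Big(-q_iw_i+\frac{w_i^2}{2\Theta_i}\Big). \tag{11}$$

Put $b=x-\xi$, so that $w=b+e''$. By Assumption 1, $b_i$ has the sign of $q_i$ and $\sigma|q_i|\le|b_i|\le\Theta_i|q_i|$. Therefore

$$\begin{aligned}-q_iw_i+\frac{w_i^2}{2\Theta_i}&=-q_ib_i+\frac{b_i^2}{2\Theta_i}-\Big(q_i-\frac{b_i}{\Theta_i}\Big)e_i''+\frac{(e_i'')^2}{2\Theta_i}\\&\le-\frac{q_ib_i}2+\Big(|q_i|-\frac{|b_i|}{\Theta_i}\Big)t_i+\frac{t_i^2}{2\Theta_i}\\&\le-\frac{q_ib_i}2+\delta|q_i|+\frac{t_i(t_i-2|b_i|)}{2\Theta_i}.\end{aligned}$$

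The last fraction is at most $\delta^2/(2\Theta_i)$. It is positive only if $\delta-s_i>2|b_i|$, and then $x_i=\mu-s_i+b_i>\mu-\delta$. By the formula for $\|q\|_1$ in Lemma 1, the right side of (11) is thus at most $-\frac\varepsilon2q^Tb+\varepsilon S_\mu$.

By (1), $q^Tb\ge\sigma\|q\|^2\ge2\sigma\lambda_2V_\mu(P)$. Also $q^Tb\ge D_\mu$: every $q_ib_i$ is nonnegative, and if $P_i>c_i(\mu)$ then Lemma 1 gives $q_i=P_i-c_i(\mu)$ and $\xi_i=\mu$. Averaging these two lower bounds proves (10).

*Step 2: comparison of levels.* We show that

$$S_{\mu+17\delta}\le\tfrac18D_\mu,\qquad 2S_\mu-\tfrac14D_\mu\le17n\delta^2/\sigma. \tag{12}$$

Fix $i$, and let $p=(P_i-c_i(\mu))^+$ and $a=(x_i-\mu)^+$. Then $\sigma p\le a\le\Theta_ip$.

Generator $i$ enters the first sum in $S_{\mu+17\delta}$ only if $a>17\delta$, and then contributes at most $2\delta p\le2pa/17$. It enters the second sum only if $a>16\delta$, and then contributes at most $a^2/(512\Theta_i)\le pa/512$. Since $2/17+1/512<1/8$, the first inequality holds.

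Its contribution to $2S_\mu-\frac14D_\mu$ is at most $4\delta p-\sigma p^2/4+\delta^2/\Theta_i\le17\delta^2/\sigma$. This gives the second inequality.

*Step 3: all levels.* Fix $\mu_0\ge\lambda^*$. Let $\mu_m=\mu_0+17m\delta$ and $M=\lceil2\log_2\Lambda\rceil$. Take the Lyapunov function

$$U(k)=V_{\mu_0}(P(k))+\sum_{m=0}^M2^mV_{\mu_m}(P(k)).$$

By (10),

$$U(k+1)\le rU(k)+\varepsilon\Big[2S_{\mu_0}-\tfrac12D_{\mu_0}+\sum_{m=1}^M2^m\big(S_{\mu_m}-\tfrac14D_{\mu_m}\big)\Big].$$

By (12), $2^mS_{\mu_m}\le\frac142^{m-1}D_{\mu_{m-1}}$. The sum therefore telescopes to at most $\frac14D_{\mu_0}$, and the bracket is at most $17n\delta^2/\sigma$. Hence

$$U(k)\le r^kU(0)+\frac{34n\delta^2}{\sigma^2\lambda_2}.$$

Moreover, $U(0)\le2^{M+1}V_{\mu_0}(P(0))$ and $U(k)\ge2^MV_{\mu_M}(P(k))$. Lemma 1, the second inequality in (1) and $2^M\ge\Lambda^2$ now give

$$\big((x_i(k)-\mu_M)^+\big)^2\le2d\Theta^2V_{\mu_M}(P(k))\le4d\Theta^2r^kV_{\mu_0}(P(0))+68\delta^2.$$

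Since $17M+\sqrt{68}\le\Gamma$,

$$x_i(k)\le\mu_0+\Gamma\delta+2\Theta\sqrt{d\,r^kV_{\mu_0}(P(0))}. \tag{13}$$

First take $\mu_0=\lambda^*$. Choosing $Lu=P(0)-P^*$ in (2) and using (1) gives $V_{\mu_0}(P(0))\le nR(0)^2/(2\sigma^2\lambda_2)$. So (13) bounds $x_i(k)-\lambda^*$ by the right side of (8).

Next take $\mu_0=\max_jx_j(0)$, which is at least $\lambda^*$ because $\mathbf 1^TP(0)=\mathbf 1^TP^*$. Then $V_{\mu_0}(P(0))=0$, and (13) is the upper bound in (9).

Replacing $P$, $\hat x$, $P_D$ and $C_i(p)$ by $-P$, $-\hat x$, $-P_D$ and $C_i(-p)$ gives the two lower bounds. □

**Remark 2.** Only the size of $\hat x-x$ was used. Theorem 1 therefore also covers quantization and bounded measurement errors, provided a generator and all its neighbors use the same broadcast value. Quadratic penalties for generation limits satisfy Assumption 1. Their stiffness restricts the step size, but enters $\Gamma$ only logarithmically.

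**Theorem 2.** *Let Assumptions 1–3 and (6) hold, and put $K=\lceil4\ln(6\Lambda)/(\varepsilon\sigma\lambda_2)\rceil$. Run (4)–(5) with $\delta_0\ge R(0)/\Gamma$ and $2^{-1/K}\le\rho\le1$. Then*

$$R(k)\le4\Gamma\delta(k)\qquad\text{for all }k. \tag{14}$$

*Consecutive events of generator $i$ are more than $1/(18\Gamma\varepsilon\Theta_id_i)$ iterations apart. In any $K$ consecutive iterations it has at most $6\Gamma^2\Theta_id_i/(\sigma\lambda_2)$ events.*

**Proof.** For $k\le K$, (9) gives $R(k)\le R(0)+\Gamma\delta_0\le2\Gamma\delta_0\le4\Gamma\delta(k)$. For $k>K$, apply (8) from iteration $k-K$. Since $\sqrt2\Lambda r^{K/2}\le\frac14$, induction gives

$$R(k)\le\Gamma\delta(k-K)+\tfrac14R(k-K)\le2\Gamma\delta(k-K)\le4\Gamma\delta(k).$$

This proves (14). Consequently $|\hat x_j(k)-\hat x_i(k)|\le(8\Gamma+2)\delta(k)$, and

$$|x_i(k+1)-x_i(k)|\le9\Gamma\varepsilon\Theta_id_i\,\delta(k). \tag{15}$$

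Let $k$ and $k+\tau$ be consecutive events of $i$. If $\tau\le K$, then (4) and (15) give

$$\tfrac12\delta(k)\le\delta(k+\tau)<9\Gamma\varepsilon\Theta_id_i\,\tau\,\delta(k).$$

If $\tau>K$, then $\tau>1/(\varepsilon\Theta_id_i)$, because $\sigma\lambda_2\le2\Theta_id_i$. The stated spacing holds in both cases.

Thus $K$ iterations contain at most $1+18\Gamma\varepsilon\Theta_id_iK$ events of $i$. The final bound follows from $K\le5\ln(6\Lambda)/(\varepsilon\sigma\lambda_2)$ and $18\ln(6\Lambda)\le\Gamma$. □

### 3.3. Sharpness

The next theorem shows that the logarithm is produced by the trigger (4) itself, without adversarial errors.

**Theorem 3.** *Let $\delta(k)\equiv\delta$ and let $h\ge1$ be an integer. There are two instances with unit weights and initial incremental costs in $[0,\delta/2]$, namely*

*(a) a path of $h+1$ generators with quadratic costs and $\kappa=2^{9h}$, and*

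*(b) a connected graph of $n\le2^{18h}$ generators with identical costs $P_i^2/2$,*

*with the following property. For every $t\ge0$ and every $0<\varepsilon\le2^{-18h}/(700(t+2))$, the run of (4)–(5) satisfies*

$$x_i(k)\ge\max_jx_j(0)+(h/4-3)\delta$$

*for some $i$ and some $k\ge t/\varepsilon$.*

In both instances $\Gamma=O(h)$ and $\lambda^*\le\max_jx_j(0)$, and the transient term of (8) at such $k$ tends to zero as $t\to\infty$. Hence $\Gamma$ can be improved by at most a constant factor in (8) and (9).

**Proof.** (a) By scaling, let $\delta=1$. Put $\beta=512$ and number the generators $0,\dots,h$. Take $C_j(P_j)=\beta^jP_j^2/2$, with $x_j(0)=0$ for even $j$ and $x_j(0)=\frac12$ for odd $j$. Define

$$\pi_j=\sum_{l=j}^h\beta^{-l},\qquad m_j=\frac1{\pi_j}\sum_{l=j}^h\beta^{-l}x_l.$$

For $1\le j\le h$ let $g_j=\hat x_{j-1}-\hat x_j$ and $\zeta_j=m_{j-1}-m_j$, and set $g_0=0$. Then $m_0=\lambda^*$, $m_h=x_h$, $\pi_{j-1}\ge\beta\pi_j$, and

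$$m_j(k+1)=m_j(k)+\varepsilon g_j(k)/\pi_j,\qquad x_j-m_j=\beta^j\pi_{j+1}\zeta_{j+1}\quad(j<h). \tag{16}$$

*Bounded gaps.* Initially all $|\zeta_j|\le3$. Whenever this holds, $\beta^j\pi_{j+1}\le1/511$ and (16) give

$$|x_j-m_j|\le0.01,\qquad|\hat x_j-m_j|\le1.01,\qquad|g_j-\zeta_j|\le2.02,\qquad|g_j|\le6. \tag{17}$$

Furthermore,

$$\zeta_j(k+1)=\Big(1-\frac\varepsilon{\pi_j}\Big)\zeta_j(k)+\frac\varepsilon{\pi_j}\Big(\zeta_j(k)-g_j(k)+\frac{\pi_j}{\pi_{j-1}}g_{j-1}(k)\Big)$$

is a convex combination of two numbers in $[-3,3]$. By induction, (17) holds at all iterations.

*Long holds.* Between consecutive events of $j$, the value $x_j$ changes by more than $1$, so $m_j$ changes by more than $0.98$. By (16) and (17), every broadcast value of $j$ is held for at least $n_j=\lceil\pi_j/(7\varepsilon)\rceil$ iterations.

*Neighbors never agree.* One iteration changes $x_j$ by at most $12\varepsilon\beta^h$. Each jump of $\hat x_j$ therefore has size in $(1,1+12\varepsilon\beta^h]$. There are at most $7(t+2)\beta^h$ jumps while $\varepsilon k\le t+2$. By the bound on $\varepsilon$, the value $\hat x_j(k)$ stays within $\frac18$ of the set $j/2+\mathbf Z$ during this time. Thus

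$$|g_j(k)|\ge\tfrac14\qquad\text{for }1\le j\le h,\quad\varepsilon k\le t+2. \tag{18}$$

*Accumulation.* Let $k_0=\lceil(t+1)/\varepsilon\rceil$. Given $k_{j-1}$, choose a set $I$ of $n_{j-1}$ consecutive iterations that contains $k_{j-1}$ and on which $\hat x_{j-1}$ is constant. We will choose $k_j\in I$. Since $\varepsilon\sum_jn_j\le\frac14$, all these iterations satisfy $t\le\varepsilon k\le t+2$.

If $g_j\ge\frac14$ throughout $I$, then $m_j$ increases on $I$ by at least

$$\frac{(n_{j-1}-1)\varepsilon}{4\pi_j}\ge\frac{512}{28}-\frac14>18.$$

This is impossible, since (17) keeps $m_j$ within $7.01$ of the constant $\hat x_{j-1}$. By (18), some $k_j\in I$ has $g_j(k_j)\le-\frac14$, that is, $\hat x_j(k_j)\ge\hat x_{j-1}(k_{j-1})+\frac14$. Therefore

$$x_h(k_h)\ge\hat x_0(k_0)+h/4-1\ge\lambda^*+h/4-2.01.$$

As $\lambda^*\ge0$ and $\max_jx_j(0)=\frac12$, (a) follows.

(b) Replace generator $j$ by a layer of $\beta^{2h-1-j}$ generators with cost $P^2/2$ and initial value $x_j(0)$. Join layers $j-1$ and $j$ by $\beta^{2h-2j}$ disjoint complete bipartite graphs, each with $\beta^j$ nodes in layer $j-1$ and $\beta^{j-1}$ nodes in layer $j$. The last two layers are completely joined, so the graph is connected, and $n\le\beta^{2h}$.

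A node in layer $j$ has $\beta^j$ neighbors in each adjacent layer. All nodes of layer $j$ therefore follow the trajectory $x_j(k)$ of (a). □

The event count in Theorem 2 is also close to the truth.

**Theorem 4.** *Consider any connected graph with unit weights and $\lambda_2\le1/1400$, with identical costs $P_i^2/2$. Let $\rho=2^{-1/K}$ and $J=\lfloor1/(1400\lambda_2)\rfloor$. There is an initial state in $[0,\delta_0]^n$ such that, for all sufficiently small $\varepsilon$, the run of (4)–(5) has at least*

$$\frac{n\ln(6\Lambda)}{10(d+1)\lambda_2}$$

*events in each block of iterations $lK+1,\dots,(l+1)K$ with $0\le l<J$.*

**Proof.** Put $v=L\hat x$ and $\psi_i(k)=v_i(k)/\delta(k)$. Call $i$ good if $\psi_i(0)$ has distance at least $\frac14$ from $\mathbf Z$. If $x(0)$ is uniform on $[0,\delta_0]^n$, each $\psi_i(0)$ is uniform modulo $1$. So some initial state has at least $n/2$ good generators. Fix such a state. Theorem 2 applies to it, and

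$$\psi_i(k+1)-\psi_i(k)=\frac{v_i(k+1)-v_i(k)}{\delta(k+1)}+(\rho^{-1}-1)\psi_i(k). \tag{19}$$

Sum (19) over $0\le k<k'$, where $k'\le JK$.

By (4), (15) and $\rho^{-1}-1\le1/K$, each jump of a broadcast value is $\pm(1+O(\varepsilon))$ times the current threshold. Here the implied constants depend only on the graph. By Theorem 2, the number of jumps is bounded independently of $\varepsilon$. Since $L$ has integer entries, the first terms in (19) add up to an integer plus $O(\varepsilon)$.

For the second terms, let $X(k)=(x_i(k)-\lambda^*)/\delta(k)$. Then $\varepsilon\psi_i(k)=X(k)-\rho X(k+1)$ by (5), and $|X(k)|\le4\Gamma$ by (14). Using $1-\rho\le(\ln2)/K$ and $\Gamma\le50\ln(6\Lambda)$, their sum has absolute value at most

$$\frac{8\Gamma+4\Gamma(1-\rho)JK}{\varepsilon K}\le\frac{11\Gamma J\lambda_2}{4\ln(6\Lambda)}<\frac1{10}.$$

Hence, for small $\varepsilon$, every good $i$ satisfies $|v_i(k)|\ge\delta(k)/8$ for all $k\le JK$.

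Suppose that neither a good $i$ nor any of its neighbors has an event at iterations $k+1,\dots,k+\tau\le JK$. Then $v_i$ is constant, and $x_i$ moves by at least $\varepsilon\tau\delta(k)/8$. By (4) it moves by at most $2\delta(k)$, so $\tau\le16/\varepsilon$.

Each block therefore contains at least $\lfloor\varepsilon K/17\rfloor\ge\varepsilon K/20$ events at $i$ or its neighbors. Summing over good $i$ counts each event at most $d+1$ times. The claim follows from $\varepsilon K\ge4\ln(6\Lambda)/\lambda_2$. □

## 4. Analytical examples

The examples use unit weights and costs $P_i^2/2$. They are calculations of growth in $n$, not simulations.

**Case 1: Accuracy and communication**

On a ring, $\lambda_2$ is of order $n^{-2}$. At a single generator, the radius of [12] guarantees an error $O(n^{5/2}\delta)$, and a logarithmic root-mean-square bound guarantees $O(\delta\sqrt n\log n)$. Theorem 1 gives $O(\delta\log n)$.

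With $\rho=2^{-1/K}$, Theorem 2 allows $O(n^3\log^2n)$ events per halving of the threshold. For small steps, Theorem 4 exhibits runs with $\Omega(n^3\log n)$ events per halving. Broadcasting at every iteration with $\varepsilon=1/4$ halves the Euclidean error with $O(n^3)$ broadcasts. In these runs the trigger brings no saving in order.

On a star with $n\ge3$, $\lambda_2=1$ and $\lambda_{\max}=n$. If every generator broadcasts at every iteration, convergence from all initial states requires $\varepsilon<2/n$. Halving the slowest mode then takes $\Omega(n^2)$ broadcasts. By Theorem 2, the trigger halves the error bound (14) with $O(n\log^2n)$ events in total.

**Case 2: Algorithm comparison**

When its auxiliary variable is transmitted exactly, the algorithm of [7] becomes $x(k+1)=x(k)-\varepsilon L^2\hat x(k)$. We show that Theorem 1 has no analogue for it. Start at the optimum $x(0)=0$, and let $\hat x-x=f$ be constant in time. Then

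$$x(k)+f=(I-\varepsilon L^2)^kf.$$

Take the complete binary tree of depth $4k$, so that $n=2^{4k+1}-1$. Let $F_j=\omega^{\mathrm{depth}(j)}$ with $\omega=(12+5\mathrm i)/13$, a complex number of modulus one. Except at the root and the leaves, $(LF)_j=\eta F_j$, where

$$\eta=3-\omega^{-1}-2\omega=(3-5\mathrm i)/13,\qquad\mathrm{Re}\,\eta^2=-16/169.$$

At a node of depth $2k$, the vector $(I-\varepsilon L^2)^kF$ therefore has modulus $|1-\varepsilon\eta^2|^k\ge(1+\varepsilon/11)^k$. Choose $f=\delta\,\mathrm{Re}(e^{\mathrm i\theta}F)$ with a suitable $\theta$. Then $\|f\|_\infty\le\delta$ and

$$R(k)\ge\big((1+\varepsilon/11)^k-1\big)\delta.$$

For every fixed $\varepsilon>0$, this grows like a positive power of $n$. The error sequence obeys the threshold inequality, although it is not claimed to arise from rule (4).

A fixed topology is needed as well. On a path with $x_j=2j\delta$, activate one edge at a time, and give its lower and upper endpoints the errors $+\delta$ and $-\delta$. No power ever moves, and $R(k)=(n-1)\delta$ for all $k$.

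## 5. Conclusion

For Laplacian dispatch with smooth strongly convex costs on a fixed connected undirected graph with unit weights, a trigger threshold is amplified by a factor $O(\log(n\kappa))$ at the worst generator. This order is attained. The bound also shows that threshold triggering can save a nearly linear factor of broadcasts on a star, while it may save nothing in order on a ring.

The numerical constants are large and have not been optimized. The two lower bounds are proved only for small step sizes, and their validity at the largest step allowed by (6) remains open. Vector-valued decisions, for which the ordering of price levels is lost, are another open case.
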